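# Calibrated Bayesian inference without contraction rates for log-concave priors in stepped-wedge cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated Bayesian analysis of a stepped-wedge cluster-randomized trial standardizes posterior draws from a working outcome model and adds a cluster-bootstrap variance to the posterior variance. Liu et al. (2026) proved that this variance estimator is consistent if the working model is parametric and correct, and its posterior contracts faster than $I^{-1/4}$, where $I$ is the number of clusters. We remove all three conditions for light-tailed outcomes and Gaussian mixed working models whose mean function has a log-concave prior with bounded range. For every such prior, including infinite-dimensional ones, the unchanged variance estimator is consistent under arbitrary misspecification. Nothing is assumed about the posterior. The point estimator can have a bias that vanishes only logarithmically, but reweighting the existing draws removes it. This gives intervals with nominal limiting coverage, without Donsker conditions, sample splitting or refitting. The results allow complete randomization, empty subgroup cells and the Bayesian bootstrap. An example shows that without log-concavity the calibrated variance can be anti-conservative. The proofs combine a leave-two-out identity with the recently proved Kannan–Lovász–Simonovits inequality.

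**Keywords:** Bayesian causal inference; informative cluster-period sizes; log-concave priors; model misspecification; stepped-wedge designs; variance estimation.

## 1 Introduction

### 1.1 Background

In a stepped-wedge cluster-randomized trial (SW-CRT), every cluster moves from control to intervention, and randomization decides when it does so (Hussey and Hughes, 2007). If cluster-period sizes are informative, a regression coefficient need not correspond to any prespecified causal effect. Chen and Li (2025) and Fang et al. (2026) therefore define weighted average treatment effects through potential outcomes. The model-robust standardization estimator of Fang et al. (2026) targets these effects, using an outcome regression only to improve precision.

Liu et al. (2026) fit this regression by Bayesian methods and extend the estimands to subgroups. Building on Antonelli et al. (2022) and Liu et al. (2025), they measure uncertainty by the sum of a cluster-bootstrap variance and a posterior variance. Their Theorem 1 gives root-$I$ consistency of the point estimator when the fitted functions lie in a Donsker class. Their Theorem 2 gives consistency of the variance estimator when the mean model is correct and finite-dimensional, and the posterior fourth moment about the true coefficients is $o(I^{-1})$. For misspecified models, they suggest that the variance estimator tends to be conservative.

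### 1.2 Objectives and contributions

Correct specification and fast contraction depend on the unknown data distribution, so an analysis plan cannot guarantee them. Our objective is to replace them by conditions on the prior.

Earlier work controls flexible outcome regressions in three main ways. Semiparametric Bayesian theory imposes empirical-process conditions on sets that carry the posterior mass (Ray and van der Vaart, 2020; Breunig et al., 2025; Yiu et al., 2025). Cross-fitting avoids these conditions by refitting on subsamples (Wager et al., 2016; Sert et al., 2025); see Lyu and Wang (2026) for machine-learning adjustment in SW-CRTs. Closest to our argument, Chen et al. (2022) replace sample splitting by stability. They require that changing an observation alter its own fitted value by $o(I^{-1/2})$, which can fail for the priors considered here. To our knowledge, no previous result gives consistency of the calibrated variance for a full-sample nonparametric posterior without a rate, complexity or stability assumption.

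We make three contributions. First, we prove that the variance estimator of Liu et al. (2026) is consistent for every log-concave prior with bounded range, however slowly the posterior contracts (Theorem 2). This holds even when the point estimator is not root-$I$ consistent. Second, we show that one reweighting of the draws gives a root-$I$ consistent, asymptotically normal estimator throughout this class (Theorem 1). Third, we give examples showing that neither the reweighting nor log-concavity can simply be omitted. We also record a parametric result, Proposition 1, that contains their Theorem 2.

Section 2 sets out the estimands and Section 3 states the results. Section 4 gives the examples, and Section 5 discusses limitations. Proofs are in the Supplementary Materials.

## 2 Causal effect estimands and model-assisted estimation

### 2.1 Notation and setup

There are $I$ clusters and a fixed number $J\ge3$ of periods, with roll-out periods $\mathcal J=\{2,\dots,J-1\}$. Cluster $i$ adopts the intervention in period $A_i\in\{2,\dots,J\}$, and $Z_{ij}=\mathbb I(j\ge A_i)$. Individual $k\le N_{ij}$ has covariates $X_{ijk}$, potential outcomes $Y_{ijk}(z)$ and observed outcome $Y_{ijk}=Y_{ijk}(Z_{ij})$.

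Let $G_i$ collect the sizes and covariates of cluster $i$, and let $Y_i$ be its observed outcome vector. The data $D$ consist of $O_i=(A_i,G_i,Y_i)$, $i\le I$. The estimand weights $\omega_{ijk}\ge0$ are fixed functions of $G_i$, and $\omega_{ij}=\sum_k\omega_{ijk}$.

**Assumption 1 (Sampling, design and weights).**

(a) The vectors $(G_i,Y_i(0),Y_i(1))$ are i.i.d. and independent of $(A_1,\dots,A_I)$. Sizes are bounded and potential outcomes have finite variance.

(b) The $A_i$ are either i.i.d. or a uniformly random permutation of a fixed list. The expected fraction of clusters adopting in period $a$ converges to $p_a$, with $p_2,p_J>0$.

(c) The weights are bounded, and $\mathbb E\omega_{ij}>0$ for $j\in\mathcal J$.

Write $\pi_{1j}=\sum_{a\le j}p_a$ and $\pi_{0j}=1-\pi_{1j}$. Both are positive for $j\in\mathcal J$.

### 2.2 Overall and subgroup-specific estimands

Throughout, $0/0=0$. Let $\bar Y_{ij}(z)=\sum_k\omega_{ijk}Y_{ijk}(z)/\omega_{ij}$, $\bar Y_{ij}=\bar Y_{ij}(Z_{ij})$ and $\Omega=\sum_{j\in\mathcal J}\mathbb E\omega_{ij}$. The estimand is
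$$
\Delta=\mu(1)-\mu(0),\qquad \mu(z)=\Omega^{-1}\sum_{j\in\mathcal J}\mathbb E\{\omega_{ij}\bar Y_{ij}(z)\}.
$$
A common factor in the weights cancels, so this covers the four horizontal and vertical estimands of Fang et al. (2026). Weights that vanish outside a subgroup give the subgroup estimands of Liu et al. (2026). Their proofs require $\omega_{ij}$ to be bounded away from zero, whereas Assumption 1 permits empty subgroup cells.

### 2.3 Model-robust standardization

A mean function $m$ gives cluster-period predictions
$$
m_{ij}(z)=\sum_k\omega_{ijk}\,m(j,z,X_{ijk},N_{ij})/\omega_{ij}.
$$
For any array of predictions, put $\Delta(D,m)=\hat\mu(1;m)-\hat\mu(0;m)$, where $\omega_j=\sum_i\omega_{ij}$ and
$$
\hat\mu(z;m)=\sum_{j\in\mathcal J}\frac{\omega_j}{\sum_{l\in\mathcal J}\omega_l}
\left[\frac{\sum_i\omega_{ij}m_{ij}(z)}{\omega_j}
+\frac{\sum_i\omega_{ij}\mathbb I(Z_{ij}=z)\{\bar Y_{ij}-m_{ij}(z)\}}{\sum_i\omega_{ij}\mathbb I(Z_{ij}=z)}\right].\tag{1}
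$$
The resampled version $\Delta(D^\xi,m)$ replaces $\omega_{ij}$ by $\xi_i\omega_{ij}$ in (1). For the cluster bootstrap, $\xi$ is multinomial with $I$ trials and equal probabilities. For the Bayesian bootstrap, $\xi/I$ is Dirichlet$(1,\dots,1)$.

## 3 Calibrated Bayesian inference with log-concave priors

### 3.1 Point estimation with a log-concave working outcome model

The working model is
$$
Y_{ijk}=m_\Theta(j,Z_{ij},X_{ijk},N_{ij})+\alpha_i+\delta_{ij}+\epsilon_{ijk},\qquad\Theta\sim\Pi,
$$
with independent centered Gaussian random effects and errors. The variance components $\tau=(\sigma_\alpha^2,\sigma_\delta^2,\sigma_\epsilon^2)$ are prespecified, with $\sigma_\epsilon^2>0$, and need not be correct. Section 3.3 allows them to be estimated.

Let $v_i(\theta)$ be the working mean of $Y_i$ and $\Sigma_i$ its working covariance matrix. The posterior is proportional to $\exp(-\sum_iH_i)\,d\Pi$, where
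$$
H_i(m_\theta)=\tfrac12\{Y_i-v_i(\theta)\}^\top\Sigma_i^{-1}\{Y_i-v_i(\theta)\}.
$$

**Assumption 2 (Outcome tails).** For every $t>0$, $\mathbb E\{\exp(t|Y_{ijk}(z)|)\mid G_i\}$ is bounded by a constant depending on $t$.

**Assumption 3 (Prior).** $\Pi$ is a fixed log-concave probability measure on a separable Banach space. On its support, $m_\theta(x)$ is continuous and affine in $\theta$, measurable in $x$, and bounded in absolute value by a constant $M$.

Log-concavity means that $\Pi\{tA+(1-t)B\}\ge\Pi(A)^t\Pi(B)^{1-t}$ for compact $A,B$ and $0<t<1$. It is preserved by conditioning on a convex set (Borell, 1974). Assumption 3 therefore covers Gaussian processes with continuous paths on a compact domain, and uniformly convergent series with independent Gaussian, Laplace or uniform coefficients, once they are conditioned on $|m|\le M$. Monotonicity or convexity constraints of positive prior probability may be added. For an outcome on a bounded clinical scale, that scale supplies $M$.

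To describe the limit, define
$$
\|m\|^2=\mathbb E\sum_{j=1}^J\sum_{z=0}^1\sum_k\pi_{zj}\,m(j,z,X_{ijk},N_{ij})^2,
\qquad L(m)=\sum_ap_a\mathbb E\{H_i(m)\mid A_i=a\}.
$$
The support of $\Pi$ is convex and $L$ is strongly convex in this norm. Hence $L$ has a unique minimizer $m^*$ in the closure of $\{m_\theta:\theta\in\operatorname{supp}\Pi\}$. We choose a version with $|m^*|\le M$. It need not be the true regression. Put
$$
\rho_{zj}=\mathbb E[\omega_{ij}\{\bar Y_{ij}(z)-m^*_{ij}(z)\}]/\mathbb E\omega_{ij}
$$
and
$$
\varphi_i=\sum_{j\in\mathcal J}\sum_{z=0}^1\frac{(2z-1)\omega_{ij}}{\Omega}
\left[m^*_{ij}(z)+\rho_{zj}-\mu(z)+\frac{\mathbb I(Z_{ij}=z)}{\pi_{zj}}\{\bar Y_{ij}-m^*_{ij}(z)-\rho_{zj}\}\right].\tag{2}
$$
The definitions give $\mathbb E(\varphi_i\mid A_i)=0$. Let $\bar\varphi=I^{-1}\sum_i\varphi_i$ and $\sigma^2=\sum_ap_a\mathbb E(\varphi_i^2\mid A_i=a)$.

The point estimator of Liu et al. (2026) is
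$$
\hat\Delta=\mathbb E_{\Theta\mid D}\,\Delta(D,m_\Theta).
$$
We also consider the recentered estimator
$$
\tilde\Delta=\Delta(D,\tilde m),\qquad
\tilde m_{ij}(z)=\mathbb E_{\Theta\mid D}\{w_i(\Theta)\,m_{\Theta,ij}(z)\},\qquad
w_i=\frac{e^{H_i}}{\mathbb E_{\Theta\mid D}\,e^{H_i}}.\tag{3}
$$
The $w_i$ are the case-deletion weights of Gelfand et al. (1992). Thus (3) is a leave-one-out adjustment of the kind studied by Wu and Gagnon-Bartsch (2018), computed from a single posterior fit. All posterior and bootstrap moments are taken to be exact.

**Theorem 1.** *Under Assumptions 1–3, $r_I^2:=\mathbb E\,\mathbb E_{\Theta\mid D}\|m_\Theta-m^*\|^2\to0$, and*
$$
I\,\mathbb E(\hat\Delta-\Delta-b_I-\bar\varphi)^2\to0,\qquad
I\,\mathbb E(\tilde\Delta-\Delta-\bar\varphi)^2\to0,
$$
*where $b_I=\mathbb E\hat\Delta-\Delta=O(r_I^2)+o(I^{-1/2})$. In particular, $\sqrt I(\hat\Delta-\Delta-b_I)$ and $\sqrt I(\tilde\Delta-\Delta)$ both converge in distribution to $N(0,\sigma^2)$.*

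### 3.2 Calibrated variance estimation

The calibrated variance estimator of Liu et al. (2026), and its target, are
$$
\hat V=\operatorname{Var}_\xi\{\mathbb E_{\Theta\mid D}\Delta(D^\xi,m_\Theta)\}+\operatorname{Var}_{\Theta\mid D}\{\Delta(D,m_\Theta)\},
\qquad V=\operatorname{Var}(\hat\Delta).\tag{4}
$$
The posterior is not refitted in the resamples. The following is our main result.

**Theorem 2.** *Under Assumptions 1–3, for either bootstrap and whether or not the working model is correct,*
$$
\hat V-V=o_p(I^{-1}),\qquad IV\to\sigma^2 .
$$
*If $\sigma>0$, the interval $\tilde\Delta\pm z_{1-\alpha/2}\hat V^{1/2}$ covers $\Delta$ with probability tending to $1-\alpha$. The same interval centered at $\hat\Delta$ does so if and only if $\sqrt I\,b_I\to0$.*

By Theorem 1, $\hat\Delta-\tilde\Delta=b_I+o_p(I^{-1/2})$. The observable ratio $(\hat\Delta-\tilde\Delta)/\hat V^{1/2}$ therefore shows whether the original interval needs recentering.

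The proof of Liu et al. (2026) bounds a Taylor remainder of order $r_I^2$, which is why it needs $r_I=o(I^{-1/4})$. Under our assumptions the remainder can be much larger than $I^{-1/2}$. We show that it is nevertheless nearly constant: after linearizing the denominators in (1), its variance is $O(r_I^2/I)$, both across posterior draws and across trials.

The argument deletes one or two clusters from a log-concave posterior, in the spirit of the cavity method (Talagrand, 2011; see Sáenz and Sur, 2026, for posteriors). The likelihood supplies curvature only for predictions under the treatment a cluster received, while (1) also uses counterfactual predictions. We control these with the Kannan–Lovász–Simonovits (KLS) inequality, proved by Bizeul et al. (2026) using a criterion of Song and Zhang.

### 3.3 Estimated variance components and parametric working models

The variance components may come from a preliminary fit to the same data.

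**Corollary 1.** *Let Assumptions 1–3 hold. Suppose the posterior and the weights $w_i$ use $\hat\tau$, where $\hat\tau-\tau=O_p(I^{-1/2})$ for a fixed $\tau$ with $\sigma_\epsilon^2>0$. Define $\sigma^2$ at $\tau$. Then $\sqrt I(\tilde\Delta-\Delta)\to N(0,\sigma^2)$ in distribution and $I\hat V\to\sigma^2$ in probability.*

For smooth parametric means, a classical equicontinuity argument applies to any likelihood and prior, including priors on variance components.

**Proposition 1.** *Assume only Assumption 1. Suppose $m_{\theta,ij}(z)$ is continuously differentiable in $\theta\in\mathbb R^d$, with uniformly bounded gradient. Suppose also that $\mathbb E\,\mathbb E_{\Theta\mid D}|\Theta-\theta^*|^4\to0$ for some $\theta^*$ with square-integrable predictions. With $m^*=m_{\theta^*}$ in (2),*
$$
I\,\mathbb E(\hat\Delta-\Delta-\bar\varphi)^2\to0,\qquad \hat V-V=o_p(I^{-1}).
$$

This contains Theorem 2 of Liu et al. (2026), whose Assumption 4(b) requires the same fourth moment to be $o(I^{-1})$ at the true parameter.

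## 4 Analytical examples

Both examples take $J=3$, $N_{ij}=\omega_{ij}=1$ and $I=2n$, with exactly $n$ clusters treated in period 2. The working covariance is the identity. The working mean is zero except under treatment in period 2, where it is $m(X_i)$. Outcomes in periods 1 and 3 are zero. With subscripts $T$ and $C$ denoting treated and control averages in period 2,
$$
\Delta(D,m)=\bar Y_T-\bar Y_C+\tfrac12(\bar m_C-\bar m_T).
$$

### 4.1 A consistent variance with logarithmic contraction

Let $P(X=x)=q_x\propto1/\{x\log^2(x+1)\}$ for $x=1,2,\dots$. Let $Y(1)=1$, and let $Y(0)\sim N(0,1)$ independently of $X$. Take $m_\theta(x)=\theta_x$, with the $\theta_x$ independent and uniform on $[-1,1]$. Assumptions 1–3 hold on a weighted $\ell^2$ space. The mean model is correct, with $m^*=1$ and $\sigma^2=2$.

If $x$ occurs in $k$ treated clusters, the posterior mean of $\theta_x$ is the mean $\nu_k$ of the density proportional to $e^{-k(1-s)^2/2}$ on $[-1,1]$. This sequence is strictly increasing, with $\nu_0=0$. For a control cluster with covariate $x$, the count is $\operatorname{Bin}(n,q_x)$. For a treated cluster it is $1+\operatorname{Bin}(n-1,q_x)$. Coupling the two counts gives
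$$
b_I=\frac12\sum_xq_x\,\mathbb E\{\nu_{\operatorname{Bin}(n,q_x)}-\nu_{1+\operatorname{Bin}(n-1,q_x)}\}
\le-\frac{\nu_1}2\sum_xq_x(1-q_x)^n\le-\frac c{\log I}
$$
for some $c>0$ and large $I$. The last step keeps only the terms with $x\ge n$.

By Theorem 1, $r_I^2$ is at least of order $1/\log I$, so no polynomial contraction condition holds. Theorem 2 still gives $\hat V/V\to1$ in probability. The interval centered at $\hat\Delta$ has coverage tending to zero, while the interval centered at $\tilde\Delta$ has nominal limiting coverage.

### 4.2 An anti-conservative variance without log-concavity

Let $X=\pm1$ with equal probabilities, $Y(1)=1$ and $Y(0)=X$. Take $m_\theta(x)=\theta x$, with $\theta$ uniform on $\{-1,1\}$. The posterior mean of $\theta$ is $\tanh(n\bar X_T)$, and its posterior variance tends to zero in probability.

Let $U,U'$ be the independent standard normal limits of $\sqrt n\bar X_T$ and $\sqrt n\bar X_C$, and let $s=\operatorname{sign}U$. Then
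$$
\sqrt n(\hat\Delta-\Delta)\to-(1-s/2)U'-|U|/2
$$
in distribution. Fourth moments are bounded, so $nV\to3/2-1/(2\pi)$.

The posterior term of (4) is $o_p(n^{-1})$. Applying Lemma 2(b) below separately for each sign gives
$$
n\hat V\to(1-s/2)^2+1/4=3/2-s
$$
in distribution. Thus $\hat V/V$ is about $0.37$ with limiting probability one half. If the prior is instead uniform on $[-1,1]$, Theorem 2 gives $\hat V/V\to1$ for the same data distribution.

## 5 Discussion

For log-concave priors with bounded range, slow contraction affects the center of a calibrated interval but not the consistency of its variance. The center can be corrected using the draws already available. Together, these facts give valid large-sample inference from a condition on the prior that the investigator can enforce. The results also supply the extension to Dirichlet weights that Liu et al. (2026) leave for future work.

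Several limitations remain. Theorems 1 and 2 use an identity link, a bounded prior range and stronger outcome moments than Proposition 1. They do not cover Bayesian additive regression trees, whose prior is not log-concave. Section 4.2 shows that an extension to mixture priors needs an additional condition. Finally, the results are asymptotic, and they do not determine which bootstrap performs better with few clusters.

# Supplementary Materials

## Preliminaries: Notation and inequalities

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $I$ or on the cluster. We take $I$ large. Sums over $(z,j)$ run over $\{0,1\}\times\mathcal J$.

The estimators are invariant to relabeling clusters, so under complete randomization we may treat the $A_i$ as deterministic. In both designs the $O_i$ are then independent and have at most $J$ distinct distributions.

Write $\langle\cdot\rangle$, $\operatorname{var}$ and $\operatorname{cov}$ for posterior moments, and $\mathbb E$ and $\operatorname{Var}$ for moments over the data. A subscript $-i$ or $-ik$ means that those clusters are omitted from the likelihood. Thus $\langle F\rangle_{-i}=\langle w_iF\rangle$.

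We use three known inequalities.

**(BL)** Suppose a probability measure on an affine subspace of $\mathbb R^n$ has density $e^{-\Psi}$, where $\Psi(x)-\lambda|x|^2/2$ is convex and $\lambda>0$. A smooth $F$ then has variance at most $\lambda^{-1}\int|\nabla F|^2$. An $L$-Lipschitz $F$ has variance at most $L^2/\lambda$ and satisfies $\int e^{F-\int F}\le e^{L^2/(2\lambda)}$ (Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000).

**(KLS)** Under a log-concave probability measure on $\mathbb R^n$ with covariance $\Gamma$, a smooth square-integrable $F$ has variance at most $C\int\nabla F^\top\Gamma\nabla F$, with $C$ universal. This is Theorem 1.1 of Bizeul et al. (2026), after an affine change of variables on the affine hull of the support. We apply it only in Lemma 4(b).

**(ES)** If $F$ is a square-integrable function of $O_1,\dots,O_I$ and $F_k$ does not involve $O_k$, then $\operatorname{Var}F\le\sum_k\mathbb E(F-F_k)^2$. This is the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1).

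The next two paragraphs use Assumptions 1–3.

**Consequences of log-concavity.** The image of $\Pi$ under a continuous affine map into $\mathbb R^n$ has a log-concave density on the affine hull of its support (Borell, 1975). The eigenvalues of $\Sigma_i$ lie in $[c,C]$, so $\sum_iH_i$ is a strongly convex function of $v=(v_1,\dots,v_I)$. Hence every finite vector of continuous affine functions of $\Theta$ is log-concave under the posterior, and $v$ satisfies (BL) with $\lambda\ge c$.

In particular, if $F_i$ is an $L_i$-Lipschitz function of $v_i$, then for any square-integrable $F(\Theta)$,
$$
\operatorname{var}\Big(\sum_iF_i\Big)\lesssim\sum_iL_i^2,\qquad
\sum_i\frac{\operatorname{cov}(F_i,F)^2}{L_i^2}\lesssim\operatorname{var}F.\tag{A1}
$$
For the second bound, apply the first to $\sum_ix_iF_i/L_i$ with $x_i=\operatorname{cov}(F_i,F)/L_i$, and use Cauchy–Schwarz.

**Removing one outcome.** On the cube where all coordinates of $v_i$ lie in $[-M,M]$, the gradient and oscillation of $H_i$ are at most $C(1+|Y_i|)$. Set $\Lambda_i=\exp\{C_0(1+|Y_i|)\}$ with $C_0$ large. Then $\Lambda_i$ bounds $w_i$ and $1/w_i$, and also the Lipschitz constants of $w_i$, $1/w_i$ and $H_i$ as functions of $v_i$.

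By Assumption 2 and the Hölder and Jensen inequalities, $\mathbb E(\Lambda_i^q\mid A_i,G_i)\asymp1$ for each fixed real $q$. Suppose a statistic $x\ge0$ is within a factor $C\Lambda_i$ of a statistic $x'$ that does not involve $Y_i$. Conditioning on everything except $Y_i$ gives
$$
\mathbb E(\Lambda_i^qx)\asymp\mathbb Ex'\asymp\mathbb Ex.\tag{A2}
$$

Let $u_i(\theta)$ list the values $(m_\theta-m^*)(j,z,X_{ijk},N_{ij})$ over all $j,z,k$ with $\pi_{zj}>0$. For fixed $\theta$, $\mathbb E|u_i(\theta)|^2\asymp\|m_\theta-m^*\|^2$. Use (A2) to pass to $\langle\cdot\rangle_{-i}$, integrate over $G_i$, and use (A2) to pass back. This gives
$$
\mathbb E\big\{\Lambda_i^q\big\langle|u_i|^2+\|m_\Theta-m^*\|^2\big\rangle\big\}\lesssim r_I^2.\tag{A3}
$$
These facts also hold when the likelihood is raised to a power $t\in[t_0,1]$, with the corresponding weights and mean squared error. The constants are uniform in $t$ for fixed $t_0>0$.

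## Appendix 1. Posterior consistency

**Lemma 1.** *Under Assumptions 1–3, $r_I\to0$.*

*Proof.* We first treat a small likelihood power by the information-theoretic argument of Zhang (2006), and then raise the power to one.

Let $\ell_i(\theta)=H_i(m_\theta)-H_i(m^*)$ and $\ell=\sum_i\ell_i$. Let $\Pi_t\propto e^{-t\ell}\Pi$, with expectation $\langle\cdot\rangle_t$, and define
$$
e(t)=I^{-1}\mathbb E\langle\ell\rangle_t,\qquad
\psi(t)=I^{-1}\mathbb E\big\langle|v-\langle v\rangle_t|^2\big\rangle_t,\qquad
r(t)^2=\mathbb E\big\langle\|m_\Theta-m^*\|^2\big\rangle_t .
$$
Uniformly in $\theta$, $I^{-1}\mathbb E\ell(\theta)=L(m_\theta)-L(m^*)+o(1)$. Since $m^*$ minimizes $L$ over a convex set of uniformly bounded functions,
$$
c\|m_\theta-m^*\|^2-o(1)\le I^{-1}\mathbb E\ell(\theta)\le C\|m_\theta-m^*\|+o(1).\tag{A4}
$$

*Step 1: an upper bound for $e(t)$.* The map $\theta\mapsto m_\theta$ is continuous in $\|\cdot\|$ by dominated convergence. So for each $\eta>0$, the set $\{\|m_\theta-m^*\|<\eta\}$ has positive prior mass. The measure $\Pi_t$ minimizes $t\int\ell\,dP+\mathrm{KL}(P\|\Pi)$ over probability measures $P$. Compare it with $\Pi$ conditioned on this set, use (A4), and let $I\to\infty$ and then $\eta\to0$. For each fixed $t\in(0,1]$,
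$$
t\,e(t)+I^{-1}\mathbb E\,\mathrm{KL}(\Pi_t\|\Pi)\le o(1).\tag{A5}
$$

*Step 2: a small power.* We have $|\ell_i|\lesssim(1+|Y_i|)|u_i|$, with $u_i$ bounded. Assumption 2 therefore gives
$$
\mathbb Ee^{-t\ell_i(\theta)}\le\exp\{-t\,\mathbb E\ell_i(\theta)+Ct^2\|m_\theta-m^*\|^2\}.
$$
By independence and (A4), there are constants $t_0\in(0,1)$ and $c_0>0$ such that
$$
\mathbb E\int\exp\{-t_0\ell+c_0I\|m_\theta-m^*\|^2\}\,d\Pi\le e^{o(I)}.
$$
Apply $\langle F\rangle_{t_0}\le\mathrm{KL}(\Pi_{t_0}\|\Pi)+\log\int e^Fd\Pi$ to this exponent. Jensen's inequality and (A5) give $r(t_0)\to0$. By (A3), $\psi(t_0)\to0$.

*Step 3: a lower bound for $e(t)$.* We claim that, uniformly over $t\in[t_0,1]$,
$$
e(t)\ge c\,r(t)^2-C_1\psi(t)-o(1).\tag{A6}
$$
Let $\bar\ell_i(\theta)=\mathbb E\ell_i(\theta)$, and use the deletion weights $w_i\propto e^{tH_i}$. The posterior without cluster $i$ is independent of $O_i$, so $\mathbb E\langle w_i\ell_i\rangle_t=\mathbb E\langle w_i\bar\ell_i\rangle_t$. Hence
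$$
\mathbb E\langle\ell_i\rangle_t=\mathbb E\langle\bar\ell_i\rangle_t+\mathbb E\operatorname{cov}_t(w_i,\bar\ell_i)-\mathbb E\operatorname{cov}_t(w_i,\ell_i).
$$
We sum each term over $i$.

- The first sum is at least $cI\,r(t)^2-o(I)$, by (A4).
- The $\bar\ell_i$ are bounded, and there are at most $J$ distinct ones. Grouping equal ones and using (A1) bounds the absolute value of the second sum by $C\,\mathbb E(\sum_i\Lambda_i^2)^{1/2}=O(\sqrt I)$.
- We have $|\operatorname{cov}_t(w_i,\ell_i)|\le\Lambda_i^2\min_x\langle|v_i-x|^2\rangle_t$. This minimum is within a factor $\Lambda_i$ of its leave-one-out version. By (A2), the third sum is $O\{I\psi(t)\}$.

This proves (A6).

*Step 4: raising the power.* Since $v$ is bounded and $\sup_\theta|\ell|$ has all moments, we may differentiate under the expectations:
$$
e'(t)=-I^{-1}\mathbb E\operatorname{var}_t\ell,\qquad
\psi'(t)=-I^{-1}\mathbb E\operatorname{cov}_t\big(|v-\langle v\rangle_t|^2,\ell\big).
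$$
By (BL), $\operatorname{var}_t(|v-\langle v\rangle_t|^2)\lesssim\langle|v-\langle v\rangle_t|^2\rangle_t$. Cauchy–Schwarz then yields
$$
\psi'\le C\{\psi\cdot(-e')\}^{1/2}\le-\frac{e'}{2C_1}+C\psi .
$$
By (A5) and (A6), $e(t_0)-e(t)\le C_1\psi(t)+o(1)$. Integrating from $t_0$ gives, uniformly in $t$,
$$
\psi(t)\le o(1)+\tfrac12\psi(t)+C\int_{t_0}^t\psi .
$$
Gronwall's inequality gives $\psi(1)\to0$. Finally, (A5) and (A6) at $t=1$ give $r_I=r(1)\to0$. ∎

## Appendix 2. Linearization of the standardization formula

**Lemma 2.** *Let Assumption 1 hold, and let $m^*$ be any fixed mean function with square-integrable predictions.*

*(a) $I\,\mathbb E\{\Delta(D,m^*)-\Delta-\bar\varphi\}^2\to0$.*

*(b) If a data-dependent array $\hat m$ satisfies $I^{-1}\sum_{i,z,j}\{\hat m_{ij}(z)-m^*_{ij}(z)\}^2=o_p(1)$, then $I\operatorname{Var}_\xi\Delta(D^\xi,\hat m)\to\sigma^2$ in probability, for either bootstrap.*

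*Proof.* Let $U_i$ have coordinates $\omega_{ij}\mathbb I(Z_{ij}=z)$. Let $B_i$ have coordinates $\omega_{ij}m_{ij}(z)$ and $\omega_{ij}\mathbb I(Z_{ij}=z)\{\bar Y_{ij}-m_{ij}(z)\}$. Put $S_i=(U_i,B_i)$.

When the average $\bar U$ has positive coordinates, (1) has the form $\Delta(D,m)=\Phi(\bar S)$. The function $\Phi(U,B)$ is smooth in $U$ and linear in $B$. For $U,U_0$ near the positive limit of $\mathbb E\bar U$, it follows that
$$
|\Phi(S)-\Phi(S_0)-\nabla\Phi(S_0)^\top(S-S_0)|\lesssim(1+|B_0|)\,|U-U_0|\,|S-S_0|.\tag{A7}
$$
Also, (1) consists of weighted averages. With or without resampling,
$$
\Delta(D,m)^2\lesssim\sum_{i,z,j}\{\bar Y_{ij}^2+m_{ij}(z)^2\}.\tag{A8}
$$

(a) Take $m=m^*$, and let $s_I=\mathbb E\bar S$, with limit $s$. Substitution gives $\Phi(s_I)=\Delta$, and differentiation gives $\nabla\Phi(s)^\top S_i=\varphi_i$. Since $\mathbb E\varphi_i=0$, we have $\nabla\Phi(s)^\top s_I=0$.

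Let $\mathcal E=\{|\bar U-\mathbb E\bar U|\le I^{-1/3}\}$. Hoeffding's inequality gives $P(\mathcal E^c)\le Ce^{-cI^{1/3}}$, even conditionally on any one cluster. By (A8), the contribution of $\mathcal E^c$ to the mean squared error is $o(I^{-1})$. On $\mathcal E$, (A7) and $\nabla\Phi(s_I)\to\nabla\Phi(s)$ bound the error by $o(1)|\bar S-s_I|$. As $\mathbb E|\bar S-s_I|^2=O(I^{-1})$, part (a) follows.

(b) Take $m=\hat m$ and condition on the data. Let $\bar S^\xi=I^{-1}\sum_i\xi_iS_i$. We have
$$
P_\xi(|\bar U^\xi-\bar U|>I^{-1/3})\le Ce^{-cI^{1/3}}.
$$
For multinomial weights this is Hoeffding's inequality. For Dirichlet weights, write $\xi_i=Ie_i/\sum_ke_k$ with independent standard exponentials $e_i$. A coordinate of $\bar U^\xi-\bar U$ exceeds $t$ exactly when $\sum_ie_i(U_i-\bar U-t)>0$ in that coordinate. Bernstein's inequality bounds this probability, and the lower tail is treated in the same way.

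By (A8), this exceptional event contributes $o_p(I^{-1})$ to the conditional second moment of the Taylor remainder at $S_0=\bar S$. So does its complement, by (A7) and
$$
\mathbb E_\xi|\bar S^\xi-\bar S|^2\le I^{-2}\sum_i|S_i|^2=O_p(I^{-1}).
$$
The variance of the linear term is the empirical variance of $\nabla\Phi(\bar S)^\top S_i$, divided by $I$ for multinomial weights and by $I+1$ for Dirichlet weights. That empirical variance tends to $\sigma^2$, by the hypothesis on $\hat m$ and the law of large numbers within adoption groups. ∎

We next separate out the effect of fitting the working model. Let $\pi_{zj,I}=I^{-1}\sum_iP(Z_{ij}=z)$ and
$$
a_{izj}=\frac{(2z-1)\,\omega_{ij}}{\Omega}\left\{1-\frac{\mathbb I(Z_{ij}=z)}{\pi_{zj,I}}\right\}.
$$
On $\mathcal E$, for every array $g$ and all numbers $c_{zj}$,
$$
\Big|\Delta(D,m^*+g)-\Delta(D,m^*)-\frac1I\sum_{i,z,j}a_{izj}\{g_{ij}(z)-c_{zj}\}\Big|^2
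\lesssim\frac{|\bar U-\mathbb E\bar U|^2}{I}\sum_{i,z,j}\{g_{ij}(z)-c_{zj}\}^2.\tag{A9}
$$
To see this, replace $\Omega$ by $I^{-1}\sum_j\omega_j$ and $\pi_{zj,I}$ by $\sum_i\omega_{ij}\mathbb I(Z_{ij}=z)/\omega_j$. The resulting coefficients sum to zero over $i$, and by (1) they make the left side vanish. They differ from $a_{izj}$ by $O(|\bar U-\mathbb E\bar U|)$, which proves (A9).

Now impose Assumptions 1–3. Let $g_\theta=m_\theta-m^*$. With the expectation taken at fixed $\theta$, define
$$
\bar g_{zj}(\theta)=\frac{\mathbb E\{\omega_{ij}g_{\theta,ij}(z)\}}{\mathbb E\omega_{ij}},\qquad
h_i(\theta)=\sum_{z,j}a_{izj}\{g_{\theta,ij}(z)-\bar g_{zj}(\theta)\}.
$$
The function $h_i$ is bounded, continuous and affine in $\theta$. It depends on the data only through $(A_i,G_i)$. Independence of $A_i$ and $G_i$, together with (A3), gives
$$
\mathbb Eh_i(\theta)=0\ \text{ for each fixed }\theta,\qquad
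\mathbb E\{\Lambda_i^q\langle h_i^2\rangle\}\lesssim r_I^2.\tag{A10}
$$
Finally, put
$$
R(\theta)=\Delta(D,m_\theta)-\Delta(D,m^*),\qquad
T=\frac1I\sum_ih_i,\qquad \tilde T=\frac1I\sum_iw_ih_i .
$$

**Lemma 3.** *Under Assumptions 1–3, $I\,\mathbb E\langle(R-T)^2\rangle\to0$ and $I\,\mathbb E\{\tilde\Delta-\Delta(D,m^*)-\langle\tilde T\rangle\}^2\to0$.*

*Proof.* Both differences are bounded, so $\mathcal E^c$ is negligible.

For the first, use (A9) with $g=g_\theta$ and $c_{zj}=\bar g_{zj}(\theta)$. The average of squares on its right side is bounded, and by (A3) its expected posterior mean is $O(r_I^2)$. Since $\mathbb E|\bar U-\mathbb E\bar U|^4=O(I^{-2})$, Cauchy–Schwarz gives a mean squared error of $O(r_I/I)$. This is $o(I^{-1})$ by Lemma 1.

For the second, use (A9) with $g_{ij}(z)=\langle w_ig_{\Theta,ij}(z)\rangle$ and $c_{zj}=\langle\bar g_{zj}\rangle$. The mean squared error is again $O(r_I/I)$. The linear term equals
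$$
\langle\tilde T\rangle+\sum_{z,j}\operatorname{cov}\Big(\bar g_{zj},\frac1I\sum_ia_{izj}w_i\Big).\tag{A11}
$$
By (A1), each squared covariance is at most $CI^{-2}\langle\bar g_{zj}^2\rangle\sum_i\Lambda_i^2$. By (A3), its expectation is $O(r_I^2/I)$. ∎

## Appendix 3. Fluctuations of the fitted augmentation

**Lemma 4.** *Under Assumptions 1–3,*
$$
\text{(a) }\ \mathbb E\langle\tilde T^2\rangle\lesssim\frac{r_I^2}I,\qquad
\text{(b) }\ \mathbb E\operatorname{var}T\lesssim\frac{r_I^2}I,\qquad
\text{(c) }\ \operatorname{Var}\langle T\rangle\lesssim\frac{r_I^2}I.
$$

*Proof of (a).* Define positive semidefinite matrices $\kappa$ and $W$ by
$$
\kappa_{ik}=\operatorname{cov}(w_i,w_k),\qquad W_{ik}=\langle w_ih_i\,w_kh_k\rangle .
$$
By (A1),
$$
\kappa\preceq C\operatorname{diag}(\Lambda_1^2,\dots,\Lambda_I^2).\tag{A12}
$$
For $i\ne k$, we have $1+\kappa_{ik}=\langle w_iw_k\rangle\ge(\Lambda_i\Lambda_k)^{-1}$, and
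$$
\frac{W_{ik}}{1+\kappa_{ik}}=\langle h_ih_k\rangle_{-ik}.
$$
The right side has expectation zero. Indeed, this posterior is independent of $(O_i,O_k)$, while $h_i(\theta)$ and $h_k(\theta)$ are independent and centered for each $\theta$. The identity $1=(1+x)^{-1}+x-x^2/(1+x)$ therefore gives
$$
I^2\,\mathbb E\langle\tilde T^2\rangle
=\mathbb E\Big\{\sum_iW_{ii}+\sum_{i\ne k}W_{ik}\kappa_{ik}-\sum_{i\ne k}\frac{W_{ik}\kappa_{ik}^2}{1+\kappa_{ik}}\Big\}.
$$
By (A12), the second sum is at most $\operatorname{tr}(W\kappa)\lesssim\sum_i\Lambda_i^2W_{ii}$.

For the third sum, let $\bar\kappa_{ik}=\kappa_{ik}/(\Lambda_i\Lambda_k)$. This matrix has bounded operator norm, so $\sum_k\bar\kappa_{ik}^2\lesssim1$ for each $i$. Using $|W_{ik}|\le(W_{ii}W_{kk})^{1/2}$,
$$
\sum_{i\ne k}\frac{|W_{ik}|\kappa_{ik}^2}{1+\kappa_{ik}}
\le\frac12\sum_{i,k}(\Lambda_i^6W_{ii}+\Lambda_k^6W_{kk})\,\bar\kappa_{ik}^2
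\lesssim\sum_i\Lambda_i^6W_{ii}.
$$
Since $W_{ii}\le\Lambda_i^2\langle h_i^2\rangle$, (A10) proves (a).

*Proof of (b).* Regard
$$
Q=I(\tilde T-T)=\sum_i\{w_i(v_i)-1\}h_i
$$
as a smooth function of the vector $(h,v)$, where $h=(h_1,\dots,h_I)$. This vector is log-concave under the posterior. Its covariance is at most $2\operatorname{diag}(\Gamma_h,\Gamma_v)$, where $\Gamma_h$ and $\Gamma_v$ are the posterior covariances of $h$ and $v$. By (BL), $\Gamma_v\preceq C\,\mathrm{Id}$.

The partial gradients are $\partial_{h_i}Q=w_i-1$ and $\nabla_{v_i}Q=h_i\nabla w_i$. The vector $(w_i-1)_i$ is centered, so its second-moment matrix is $\kappa$. Thus (KLS) and (A12) give
$$
\operatorname{var}Q\lesssim\operatorname{tr}(\Gamma_h\kappa)+\sum_i\langle h_i^2|\nabla w_i|^2\rangle
\lesssim\sum_i\Lambda_i^2\langle h_i^2\rangle .
$$
Only the diagonal of $\Gamma_h$ enters this bound, so no curvature is needed in the counterfactual directions. Part (b) follows from (a), (A10) and
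$$
\operatorname{var}T\le2\langle\tilde T^2\rangle+2I^{-2}\operatorname{var}Q.
$$

*Proof of (c).* The statistic $\langle T-h_k/I\rangle_{-k}$ does not involve $O_k$, and
$$
\langle T\rangle-\langle T-h_k/I\rangle_{-k}=-\operatorname{cov}(w_k,T)+I^{-1}\langle w_kh_k\rangle .
$$
By (ES) and (A10),
$$
\operatorname{Var}\langle T\rangle\lesssim\sum_k\mathbb E\operatorname{cov}(w_k,T)^2+r_I^2/I.
$$
Let $\zeta_k$ be the supremum of $|\operatorname{cov}\{F(v_k),T\}|$ over $1$-Lipschitz functions $F$ on the cube. Then $|\operatorname{cov}(w_k,T)|\le\Lambda_k\zeta_k$, and (A1) gives $\sum_k\zeta_k^2\lesssim\operatorname{var}T$.

Define $\zeta_k'$ in the same way using the posterior without cluster $k$. Since the function $T$ involves no outcomes, $\zeta_k'$ does not involve $Y_k$. Moreover,
$$
\operatorname{cov}_{-k}(F,T)=\operatorname{cov}\{w_k(F-\langle F\rangle_{-k}),T\}.
$$
The first argument on the right is a $C\Lambda_k$-Lipschitz function of $v_k$, so $\zeta_k'\le C\Lambda_k\zeta_k$. Exchanging the two posteriors and using $1/w_k$ gives $\zeta_k\le C\Lambda_k\zeta_k'$. Hence (A2) applies, and
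$$
\sum_k\mathbb E\operatorname{cov}(w_k,T)^2\le\sum_k\mathbb E(\Lambda_k^2\zeta_k^2)
\lesssim\sum_k\mathbb E\zeta_k^2\lesssim\mathbb E\operatorname{var}T .
$$
Part (b) completes the proof. ∎

## Appendix 4. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Lemma 1 gives $r_I\to0$. The expansion of $\tilde\Delta$ follows from Lemmas 2(a), 3 and 4(a).

Since $\hat\Delta=\Delta(D,m^*)+\langle R\rangle$, Lemmas 2(a) and 3 give
$$
I\,\mathbb E(\hat\Delta-\Delta-\bar\varphi-\langle T\rangle)^2\to0.
$$
Thus $b_I=\mathbb E\langle T\rangle+o(I^{-1/2})$, and Lemma 4(c) gives the expansion of $\hat\Delta$.

Next, $\mathbb E\langle w_ih_i\rangle=\mathbb E\langle h_i\rangle_{-i}=0$. Therefore, by (A3) and (A10),
$$
|\mathbb E\langle T\rangle|=\Big|\frac1I\sum_i\mathbb E\operatorname{cov}(w_i,h_i)\Big|
\le\frac1I\sum_i\mathbb E\big\{\Lambda_i\langle|u_i|^2\rangle^{1/2}\langle h_i^2\rangle^{1/2}\big\}\lesssim r_I^2.
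$$
Finally, $\sqrt I\bar\varphi\to N(0,\sigma^2)$ by the central limit theorem, applied within adoption groups under complete randomization. ∎

*Proof of Theorem 2.* We have $I\operatorname{Var}\bar\varphi\to\sigma^2$, so the mean-square expansion in Theorem 1 gives $IV\to\sigma^2$.

Formula (1) is affine in the predictions. The first term of (4) is therefore $\operatorname{Var}_\xi\Delta(D^\xi,\langle m_\Theta\rangle)$. By Jensen's inequality, (A3) and Lemma 1, the array $\langle m_\Theta\rangle$ satisfies the hypothesis of Lemma 2(b). So this term is $\sigma^2/I+o_p(I^{-1})$.

The second term of (4) is $\operatorname{var}R$. Its expectation is $o(I^{-1})$ by Lemmas 3 and 4(b). This proves $\hat V-V=o_p(I^{-1})$.

Coverage of the recentered interval follows from Slutsky's theorem. For the interval centered at $\hat\Delta$, Theorem 1 gives coverage
$$
P\{|N(0,1)+\sqrt I\,b_I/\sigma|\le z_{1-\alpha/2}\}+o(1).
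$$
The normal probability equals $1-\alpha$ at zero shift and is strictly decreasing in the absolute shift. The coverage therefore tends to $1-\alpha$ exactly when $\sqrt I\,b_I\to0$. ∎

## Appendix 5. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Primes denote quantities computed at $\hat\tau$. We work on the event that $\hat\tau$ lies in a small neighborhood of $\tau$. There (A1) and the bounds by $\Lambda_i$ hold uniformly.

The Lipschitz constant and oscillation of $H_i'-H_i$ are at most $\eta_i=C|\hat\tau-\tau|(1+|Y_i|)$. These satisfy $\sum_i\eta_i^2=O_p(1)$ and $\max_i\eta_i=o_p(1)$. Let $\chi$ be the density of the primed posterior relative to the unprimed one. By Jensen's inequality and (BL),
$$
\langle\chi^2\rangle\le\exp\Big(C\sum_i\eta_i^2\Big)=O_p(1).
$$
Affine functions of a log-concave vector satisfy $\langle F^4\rangle\lesssim\langle F^2\rangle^2$ (Borell, 1974). By Cauchy–Schwarz, $\langle F^2\rangle'\le O_p(1)\langle F^2\rangle$ simultaneously for all continuous affine $F$. Applying this to $R-\langle R\rangle$ and to the $g_{\Theta,ij}(z)$ gives $I\hat V'\to\sigma^2$, as in the proof of Theorem 2.

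The same comparison, with (A1), (A3), (A9) and (A11), gives
$$
\tilde\Delta'-\Delta(D,m^*)=\frac1I\sum_i\langle w_i'h_i\rangle'+o_p(I^{-1/2}).
$$
The ratio $w_i'/w_i$ lies between $e^{-\eta_i}/\langle w_i\rangle'$ and $e^{\eta_i}/\langle w_i\rangle'$. Also $\langle w_i\rangle'=1+\operatorname{cov}(w_i,\chi)\ge\Lambda_i^{-1}$. When $\max_i\eta_i\le1$, it follows that
$$
|w_i'-w_i|\le\Lambda_i^3x_i,\qquad x_i=2\eta_i+|\operatorname{cov}(w_i,\chi)|/\Lambda_i .
$$
By (A1), $\sum_ix_i^2=O_p(1)$. Hence
$$
\Big|\frac1I\sum_i\langle w_i'h_i\rangle'\Big|
\le\langle\chi^2\rangle^{1/2}\langle\tilde T^2\rangle^{1/2}
+\frac{O_p(1)}I\Big(\sum_i\Lambda_i^6\langle h_i^2\rangle\Big)^{1/2}
=O_p(r_I/\sqrt I),
$$
by Lemma 4(a) and (A10). Lemmas 1 and 2(a) finish the proof. ∎

*Proof of Proposition 1.* The map $g\mapsto\Delta(D,m^*+g)-\Delta(D,m^*)$ is linear. Each partial derivative of $R$ is its value at a bounded array of partial derivatives of $m_\theta$. Apply (A9), taking $c_{zj}$ to be the population weighted mean of that array. Off $\mathcal E$ the derivative is bounded. Hoeffding's inequality then gives
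$$
\sup_\theta\mathbb E|\sqrt I\,\nabla R(\theta)|^p\lesssim1
$$
for each fixed $p$.

Take $p=8d$ and define
$$
K^p=\int|\sqrt I\,\nabla R(\theta)|^p(1+|\theta-\theta^*|)^{-d-1}d\theta,
$$
so that $\mathbb EK^p\lesssim1$. Write $x=|\theta-\theta^*|$. Since $R(\theta^*)=0$, Morrey's inequality on the ball of radius $2x$ about $\theta^*$ gives
$$
\sqrt I\,|R(\theta)|\lesssim Kx^{1-d/p}(1+x)^{(d+1)/p}.
$$
Thus $IR^2\lesssim K^2(x+x^3)$. By Hölder's inequality,
$$
I\,\mathbb E\langle R^2\rangle\lesssim(\mathbb EK^8)^{1/4}\{\mathbb E\langle x^{4/3}+x^4\rangle\}^{3/4}\to0.
$$
Lemma 2(a) now gives the expansion of $\hat\Delta$ and $IV\to\sigma^2$. The posterior term of (4) is at most $\langle R^2\rangle=o_p(I^{-1})$. The bounded gradient makes Lemma 2(b) applicable to $\langle m_\Theta\rangle$, so the bootstrap term is $\sigma^2/I+o_p(I^{-1})$. ∎
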